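\documentclass[11pt]{article}
\usepackage[margin=1.15in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks,citecolor=blue,linkcolor=blue]{hyperref}

\theoremstyle{plain}
\newtheorem{theo}{Theorem}
\newtheorem{coro}[theo]{Corollary}
\newtheorem{lemm}[theo]{Lemma}
\theoremstyle{definition}
\newtheorem{defi}{Definition}
\newtheorem{assu}{Assumption}

\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}

\title{Adaptive Concentration of Regression Trees,\\ by Way of a Random Rectangle}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short, elementary proof of the adaptive concentration theorem of Wager and Walther, which bounds the gap between sample and population averages over all leaves of all balanced regression trees. The proof has no approximating family to construct or count. Instead, we draw one rectangle at random and note that it has a fair chance of hugging any given leaf, from the inside as well as from the outside. The outcome is a finite-sample inequality. It yields both bounds of Wager and Walther with the constant $3$ in place of $9$, and needs only that the minimum leaf size $k$ tend to infinity. We exclude only a degenerate range with $k/n\to1$, where their first bound is false as stated.
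\end{abstract}

\section{Introduction}

Regression trees \cite{cart} and random forests \cite{rf} use the training data twice: first to cut the feature space into leaves, and then to estimate the mean response in each leaf. A leaf may therefore have been chosen precisely because its sample average is misleading. Wager and Walther \cite{ww} showed that this effect is small, even in high dimensions, provided that the splits are balanced and the leaves are not too small. Their proof passes through eight intermediate results, and our aim is to replace it with a direct argument.

\paragraph{Theoretical framework}
The difficulty is that there is a continuum of possible leaves. The usual remedy is to reduce them to a finite list and show that \emph{every} rectangle on the list is well behaved. We ask only that \emph{most} rectangles be well behaved, under a fixed probability distribution, and this is immediate from Markov's inequality. Each leaf has so many slightly larger and slightly smaller neighbors that one of each kind must be well behaved. Monotonicity then controls the leaf itself.

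\paragraph{Main results}
Consider $n$ examples with $d$ features and responses bounded by $M$, and let $s$ be the depth bound for a balanced tree whose leaves hold at least $k$ examples. We show that all leaf averages are accurate to within about $M\sqrt{8s\log(dk)/k}$, with explicit lower-order terms. Theorem~1 of \cite{ww} follows. No outside results are needed beyond Markov's inequality and Fubini's theorem.

\paragraph{Outline}
Section~\ref{sec:ac} states the bounds and relates the proof to earlier work. Section~\ref{sec:dev} derives them from three short lemmas, which are verified in the appendix.

\section{Adaptive Concentration}\label{sec:ac}

We adopt the setting of \cite{ww}. The examples $(X_1,Y_1),\dots,(X_n,Y_n)$ are independent copies of a pair $(X,Y)\in[0,1]^d\times[-M,M]$, where $M>0$. We write $\#R$ for the number of indices $i$ with $X_i\in R$.

\subsection{Recursive Partitioning}

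A recursive partition is obtained from $[0,1]^d$ by a sequence of splits. Each split replaces a cell by two children, namely its intersections with $\{x:x_j\le\tau\}$ and $\{x:x_j>\tau\}$ for some coordinate $j$ and threshold $\tau\in[0,1]$. The cells left at the end are the leaves.

\begin{defi}[Valid partitions and their trees]
Fix $0<\alpha<1/2$ and an integer $1\le k\le n$. A recursive partition $\Lambda$ is \emph{valid} if every split passes at least a fraction $\alpha$ of the cell's examples to each child, and $\#L\ge k$ for every leaf $L$. For $x$ in the leaf $L$, the fitted and partition-optimal trees are
\[
T_\Lambda(x)=\frac1{\#L}\sum_{i:X_i\in L}Y_i,
\qquad
T^*_\Lambda(x)=\EE[Y\mid X\in L],
\]
where the expectation treats $L$ as fixed.
\end{defi}

Our results concern the quantities
\[
\Delta=\sup_{\Lambda\text{ valid}}\ \sup_{x\in[0,1]^d}\bigl|T_\Lambda(x)-T^*_\Lambda(x)\bigr|,
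\qquad
s=\frac{\log(n/k)}{\log\bigl((1-\alpha)^{-1}\bigr)}.
\]
A leaf at depth $r$ of a valid partition has $k\le\#L\le(1-\alpha)^rn$. Hence
\begin{equation}\label{eq:depth}
r\le s,\qquad\text{and also}\qquad k/n=(1-\alpha)^s\ge2^{-s}.
\end{equation}

\subsection{A Finite-Sample Concentration Bound}

The only distributional condition is Assumption~1 of \cite{ww}.

\begin{assu}[Bounded density]\label{assu}
For a constant $\zeta\ge1$, the vector $X$ has a density with values in $[\zeta^{-1},\zeta]$ on $[0,1]^d$.
\end{assu}

\begin{theo}\label{theo:main}
Under Assumption~\ref{assu}, for every $\delta\in(0,1)$, with probability at least $1-\delta$,
\begin{equation}\label{eq:main}
\Delta\le\frac{M}{\sqrt k}\Bigl(\sqrt{8t}+4\zeta\sqrt s\Bigr),
\qquad\text{where }\ t=s\log(24dk)+\log(4/\delta).
\end{equation}
\end{theo}

Wager and Walther consider sequences of problems with $\alpha$ and $\zeta$ fixed and with $\log(n)\max\{\log d,\log\log n\}=o(k)$. Their Theorem~1 asserts the next two bounds, with $9$ in place of $3$. Of their growth condition, we use only that $k\to\infty$.

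\begin{coro}\label{coro:ww}
Fix $\alpha$ and $\zeta$, and take a sequence of problems satisfying Assumption~\ref{assu} with $k\to\infty$. Put
\[
\Gamma_1=\frac{\log(n/k)\,\bigl(\log(dk)+3\log\log n\bigr)}{\log\bigl((1-\alpha)^{-1}\bigr)},
\qquad
\Gamma_2=\frac{\log(n)\log(d)}{\log\bigl((1-\alpha)^{-1}\bigr)}.
\]
\begin{enumerate}
\item[(a)] If $\Gamma_1\to\infty$, then $\PP\bigl[\Delta\le3M\sqrt{\Gamma_1/k}\,\bigr]\to1$.
\item[(b)] If $\liminf d/n>0$, then $\PP\bigl[\Delta\le3M\sqrt{\Gamma_2/k}\,\bigr]\to1$.
\end{enumerate}
\end{coro}

A forest is an average of trees, so the same bounds hold simultaneously for all forests built from valid partitions.

\paragraph{Remark: The condition in (a)}
The requirement $\Gamma_1\to\infty$ does not appear in \cite{ww}. It is automatic if there is room for even one split, because $k\le n/2$ gives $s\ge1$. It is also necessary. Suppose that $\Gamma_1\le C$ along a subsequence; then $s\to0$ and $k/n\to1$ along it. Let $Y=\pm M$ be a fair coin independent of $X$. The unsplit partition is valid, so $\Delta\ge|n^{-1}\sum_iY_i|$, and by the central limit theorem this exceeds $9M\sqrt{C/k}$ with probability bounded away from zero. (For $k=n$, the claimed bound is $0$.) Corollary~\ref{coro:ww} thus covers every sequence $(n,d,k)$ for which the original statement is true.

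\subsection{Random Rectangles vs.\ Counting Arguments}

The proof in \cite{ww} has three parts. It constructs and counts a multiscale family of rectangles (their results 7--9). It then shows that leaves have large volume and contain nearly the same examples as their approximants (results 10 and 12--14). Finally, it bounds three separate errors in the leaf average (result 11). Extensions to time series \cite{dn,zlz} rely on the same family. Here, Lemma~\ref{lemm:rect} replaces the first part. The second part is not needed: we never bound the volume of a leaf from below, nor count the examples between a leaf and its neighbor. The third part becomes an inequality about angles in the plane.

Another approach counts the subsets of the sample that rectangles can pick out; see \cite{bdfm,bps} for general Vapnik--Chervonenkis classes. For sparse rectangles, Mazumder and Wang \cite[Lemma A.1]{mw} and Xu, Cai and Tan \cite[Lemma 2.6]{xct} obtain a complexity term of order $s\log(dn)$. The latter result allows sub-Gaussian responses and needs no density assumption. This term has the order required for (b), but not for (a). When $d$ and $k$ are powers of $\log n$, it is of order $\log^2n$, whereas $\Gamma_1$ is of order $\log n\log\log n$.

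Our ingredients have precedents. Enclosing a rectangle between two others, with tolerances proportional to its side lengths, comes from \cite{walther,ww}. Bounding the prior mass of the bad hypotheses is the basic step of PAC-Bayesian analysis \cite{mcallester,bf}. In one dimension, Chan and Walther \cite{cw} use the abundance of an interval's near neighbors to study the average likelihood ratio. Lemma~\ref{lemm:sqrt} is a version of Okamoto's binomial inequalities \cite{okamoto}, and square roots of cell frequencies also appear in \cite[Lemma A.2]{mw}. Lemma~\ref{lemm:angle} is the classical angular transformation of a proportion. Our contribution is to combine these into a proof that needs no counting.

\section{Theoretical Development}\label{sec:dev}

\subsection{Notation}

Let $\lambda$ be Lebesgue measure and let $\mu$ be the law of $X$. A \emph{half-space} is a set of the form $\{x:x_j\le\tau\}$ or $\{x:x_j>\tau\}$; it is specified by a coordinate, a direction and a threshold. By \eqref{eq:depth}, each leaf of a valid partition is the intersection of $[0,1]^d$ with at most $s$ half-spaces. A nonempty leaf of volume zero lies in some hyperplane $\{x_j=0\}$. Almost surely no example does, so we may assume that all leaves of valid partitions have positive volume.

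We divide each example into two nonnegative weights that sum to one, and set
\[
N_\pm(R)=\sum_{i=1}^n\frac{M\pm Y_i}{2M}\,1\{X_i\in R\},
\qquad
\nu_\pm(R)=n\,\EE\Bigl[\frac{M\pm Y}{2M}\,1\{X\in R\}\Bigr].
\]
Unlike averages, these quantities are increasing in $R$.

\subsection{A Random Rectangle}

Draw $\lfloor s\rfloor$ independent half-spaces. For each, choose the coordinate and direction uniformly among the $2d$ possibilities and, independently, the threshold uniformly from $[-1,2]$. Let $R$ be their intersection with $[0,1]^d$, which may be empty. We write $\pi$ for probability over this draw, which does not involve the data.

\begin{lemm}\label{lemm:rect}
Suppose that $s\le k/2$. Let $L$ be the intersection of $[0,1]^d$ with at most $s$ half-spaces having thresholds in $[0,1]$, and suppose that $\lambda(L)>0$. Call $R$ a \emph{neighbor} of $L$ if
\[
\lambda(R\,\triangle\,L)\le\frac{2s}{k}\,\max\{\lambda(L),\,k/n\}.
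\]
Then the neighbors that contain $L$ have $\pi$-probability at least $p:=(24dk)^{-s}$, and so do the neighbors contained in $L$.
\end{lemm}

The reason is that the chance of nearly matching a face of $L$ is proportional to the corresponding side length. There are at most two faces per coordinate, so the product of these lengths is at least the squared volume, whatever the shape of $L$.

\subsection{Concentration on the Square-Root Scale}

After taking square roots, a single tail bound serves rectangles of every size.

\begin{lemm}\label{lemm:sqrt}
If $N$ is a finite sum of independent $[0,1]$-valued random variables, then $\PP\bigl[\,|\sqrt N-\sqrt{\EE N}|>\sqrt t\,\bigr]\le2e^{-t}$ for all $t>0$.
\end{lemm}

The next lemma takes us back from square roots to averages.

\begin{lemm}\label{lemm:angle}
Let $\phi(v)=(v_1^2-v_2^2)/(v_1^2+v_2^2)$. For nonzero $v,w\in\mathbb R^2$, in the Euclidean norm,
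\[
|\phi(v)-\phi(w)|\le\frac{2\,\|v-w\|}{\max\{\|v\|,\|w\|\}}.
\]
\end{lemm}

\subsection{Proof of Theorem~\ref{theo:main}}

We may assume that $s\le k/2$, since otherwise the bound in \eqref{eq:main} exceeds $2M$. Call a rectangle $R$ \emph{good} if
\[
\bigl|\sqrt{N_\pm(R)}-\sqrt{\nu_\pm(R)}\bigr|\le\sqrt t\quad\text{for both signs},
\]
and \emph{bad} otherwise. By Lemma~\ref{lemm:sqrt}, each fixed $R$ is bad with probability at most $4e^{-t}=\delta p$. Fubini's theorem gives $\EE[\pi(R\text{ is bad})]\le\delta p$. By Markov's inequality, with probability at least $1-\delta$ the data satisfy
\begin{equation}\label{eq:event}
\pi(R\text{ is bad})<p.
\end{equation}
Fix such data; the rest of the argument is deterministic.

Let $L$ be any leaf of any valid partition $\Lambda$. By \eqref{eq:event} and Lemma~\ref{lemm:rect}, it has good neighbors $R'\subseteq L\subseteq R''$. Put $D=\max\{\#L,\,n\mu(L)\}\ge k$. For any neighbor $R$, Assumption~\ref{assu} gives
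\[
|\nu_\pm(R)-\nu_\pm(L)|
\le\zeta n\,\lambda(R\,\triangle\,L)
\le\frac{2\zeta s}{k}\max\{n\lambda(L),\,k\}
\le\frac{2\zeta^2sD}{k}=:\eta.
\]
Since $N_\pm$ is increasing and $|\sqrt a-\sqrt b|\le\sqrt{|a-b|}$,
\begin{align*}
\sqrt{N_\pm(L)}&\le\sqrt{N_\pm(R'')}\le\sqrt{\nu_\pm(R'')}+\sqrt t\le\sqrt{\nu_\pm(L)}+\sqrt\eta+\sqrt t,\\
\sqrt{N_\pm(L)}&\ge\sqrt{N_\pm(R')}\ge\sqrt{\nu_\pm(R')}-\sqrt t\ge\sqrt{\nu_\pm(L)}-\sqrt\eta-\sqrt t.
\end{align*}
The vectors
\[
v=\bigl(\sqrt{N_+(L)},\sqrt{N_-(L)}\,\bigr),
\qquad
w=\bigl(\sqrt{\nu_+(L)},\sqrt{\nu_-(L)}\,\bigr)
\]
therefore satisfy $\|v-w\|\le\sqrt2\,(\sqrt t+\sqrt\eta)$. Their squared lengths are $\#L$ and $n\mu(L)$, and on $L$ we have $T_\Lambda=M\phi(v)$ and $T^*_\Lambda=M\phi(w)$. By Lemma~\ref{lemm:angle}, for $x\in L$,
\[
|T_\Lambda(x)-T^*_\Lambda(x)|
\le\frac{2\sqrt2\,M\,(\sqrt t+\sqrt\eta)}{\sqrt D}
\le\frac{M}{\sqrt k}\Bigl(\sqrt{8t}+4\zeta\sqrt s\Bigr).
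\]
This proves \eqref{eq:main}. \qed

\subsection{Proof of Corollary~\ref{coro:ww}}

Let $\Gamma\to\infty$ be any sequence with $\Gamma\ge s\log(dk)$ eventually, and apply Theorem~\ref{theo:main} with $\delta=1/\Gamma$. Since $k\to\infty$, we have $s=o(\Gamma)$ and $t\le(1+o(1))\Gamma$. As $\sqrt8<3$, it follows that $\PP[\Delta\le3M\sqrt{\Gamma/k}\,]\to1$.

For (a), take $\Gamma=\Gamma_1$. For (b), take $\Gamma=\Gamma_2$, which tends to infinity. This choice is allowed because eventually $dk\ge n$, and then
\[
\log(n/k)\log(dk)=\log(n)\log(d)-\log(k)\log(dk/n)\le\log(n)\log(d),
\]
that is, $s\log(dk)\le\Gamma_2$. \qed

\begin{thebibliography}{99}

\bibitem{bdfm}
A.~Balsubramani, S.~Dasgupta, Y.~Freund and S.~Moran.
An adaptive nearest neighbor rule for classification.
In \emph{Advances in Neural Information Processing Systems}, 2019. arXiv:1905.12717.

\bibitem{bps}
J.~Bettinger, F.~Portier and A.~Saumard.
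A theory of shape regularity for local regression maps.
arXiv:2501.18204, 2025.

\bibitem{bf}
G.~Blanchard and F.~Fleuret.
Occam's hammer: a link between randomized learning and multiple testing FDR control.
arXiv:math/0608713, 2006.

\bibitem{rf}
L.~Breiman.
Random forests.
\emph{Machine Learning}, 45:5--32, 2001.

\bibitem{cart}
L.~Breiman, J.~Friedman, R.~Olshen and C.~Stone.
\emph{Classification and Regression Trees}.
Wadsworth, 1984.

\bibitem{cw}
H.~P. Chan and G.~Walther.
Detection with the scan and the average likelihood ratio.
\emph{Statistica Sinica}, 23:409--428, 2013.

\bibitem{dn}
R.~A. Davis and M.~S. Nielsen.
Modeling of time series using random forests: theoretical developments.
arXiv:2008.02479, 2020.

\bibitem{mw}
R.~Mazumder and H.~Wang.
On the convergence of CART under sufficient impurity decrease condition.
In \emph{Advances in Neural Information Processing Systems}, 2023. arXiv:2310.17114.

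\bibitem{mcallester}
D.~A. McAllester.
Some PAC-Bayesian theorems.
\emph{Machine Learning}, 37:355--363, 1999.

\bibitem{okamoto}
M.~Okamoto.
Some inequalities relating to the partial sum of binomial probabilities.
\emph{Annals of the Institute of Statistical Mathematics}, 10:29--35, 1959.

\bibitem{ww}
S.~Wager and G.~Walther.
Adaptive concentration of regression trees, with application to random forests.
arXiv:1503.06388, 2015.

\bibitem{walther}
G.~Walther.
Optimal and fast detection of spatial clusters with scan statistics.
\emph{Annals of Statistics}, 38:1010--1033, 2010.

\bibitem{xct}
Z.~Xu, Y.~Cai and Y.~S. Tan.
On stopping rules and spatial adaptation for CART.
arXiv:2608.15649, 2026.

\bibitem{zlz}
S.~Zhang, Z.~Lu and C.~Zheng.
A simple and effective random forest modelling for nonlinear time series data.
arXiv:2511.06544, 2025.

\end{thebibliography}

\appendix

\section{The Random Rectangle}

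\subsection{Proof of Lemma~\ref{lemm:rect}}

Write $L=[0,1]^d\cap A_1\cap\dots\cap A_r$, where $r\le s$ and the half-space $A_i$ uses coordinate $j(i)$. After discarding redundant half-spaces, each coordinate $j$ is used $c_j\le2$ times. Let $V=\max\{\lambda(L),k/n\}$, so that $2^{-s}\le V\le1$ by \eqref{eq:depth}. By continuity, we can increase the side lengths of $L$ to numbers $h_1,\dots,h_d\in(0,1]$ with $\prod_jh_j=V$.

Consider the following event. For each $i\le r$, the $i$-th random half-space is $A_i$ with its threshold moved outward by at most $h_{j(i)}/k$; and each remaining random half-space contains $[0,1]^d$. All the required thresholds lie in $[-1,2]$, so this event has probability
\[
3^{-(\lfloor s\rfloor-r)}\prod_{i=1}^r\frac1{2d}\cdot\frac{h_{j(i)}}{3k}
\ \ge\ (6dk)^{-s}\prod_{j=1}^dh_j^{c_j}
\ \ge\ (6dk)^{-s}\,V^2\ \ge\ p.
\]
On it, $R\supseteq L$. Moving the thresholds inward instead gives an event of the same probability on which $R\subseteq L$.

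In either case, the $j$-th side of the larger of $R$ and $L$ has length at most $h_j(1+c_j/k)\le h_je^{c_j/k}$. The set $R\,\triangle\,L$ is covered by $r$ slabs of this larger rectangle, one for each moved threshold. The $i$-th slab has thickness at most $h_{j(i)}/k$ in coordinate $j(i)$, and hence volume at most $Ve^{r/k}/k$. Since $r\le s\le k/2$ and $e^{1/2}<2$, we obtain $\lambda(R\,\triangle\,L)\le2sV/k$. \qed

\section{The Square-Root Scale}

\subsection{Proof of Lemma~\ref{lemm:sqrt}}

Let $a=\sqrt{\EE N}$; the case $a=0$ is trivial. For $z>0$, convexity gives $z^y\le1+(z-1)y$ on $0\le y\le1$, so $\EE z^N\le e^{(z-1)a^2}$ by independence. For $b>0$, take $z=b/a$. Markov's inequality and $\log z\ge1-1/z$ give
\[
\PP\bigl[z^N\ge z^{b^2}\bigr]
\le\exp\bigl(ab-a^2-b^2\log(b/a)\bigr)
\le e^{-(a-b)^2}.
\]
The event on the left is $\{\sqrt N\ge b\}$ if $b>a$, and $\{\sqrt N\le b\}$ if $b<a$. Apply this with $b=a+\sqrt t$ and with $b=a-\sqrt t$. If the latter is not positive, then $\sqrt N<a-\sqrt t$ is impossible anyway. \qed

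\subsection{Proof of Lemma~\ref{lemm:angle}}

Let $v$ and $w$ have polar angles $\theta$ and $\theta'$, and assume by symmetry that $\|v\|\ge\|w\|$. Then
\[
|\phi(v)-\phi(w)|=|\cos2\theta-\cos2\theta'|=2\,|\sin(\theta+\theta')\sin(\theta-\theta')|\le2\,|\sin(\theta-\theta')|.
\]
Finally, $\|v\|\,|\sin(\theta-\theta')|$ is the distance from $v$ to the line spanned by $w$, which is at most $\|v-w\|$. \qed

\end{document}
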